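# An Oracle Estimator for Sparse, Stably Identified Structural Equation Models Without Pure Indicators from Logarithmically Many Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial-time estimator with the oracle property is constructed for structural equation models in which the number of items $P$ and the number of factors may both be exponential in the sample size $N$. No item has to be a pure indicator. The zero patterns of the loadings, error covariances, paths, and disturbance covariances are all unknown. The path diagram is assumed to have bounded degree and well-conditioned parameter matrices, with the explored nonzero parameters bounded away from zero. The loading matrix must be the unique sparsest rotation by a margin. Errors are separated from factors by either a leverage bound or a known three-way split of the items, and the factors are named and placed in known tiers. For sub-Gaussian data the whole diagram is recovered once $N\ge C\log P$, and this order is necessary. For normal data every parameter estimate attains the Cramér–Rao bound of the true model as $N\to\infty$. The measurement model, including the number of factors, is recovered even when the factor covariance matrix is dense.

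Key words: structural equation modeling, oracle property, cross loadings, correlated errors, high-dimensional data, factor rotation.

## 1. Introduction

Structural equation modeling (SEM) explains the covariances of observed items through latent variables and the relations among them. Substantive theory seldom determines the whole model. It may say which construct an item mainly measures while leaving open the cross loadings, the correlated errors, and many paths. These relations then have to be found from data.

Huang, Chen, and Weng (2017) proposed a semi-confirmatory solution in which the doubtful parameters are estimated by penalized likelihood (PL). Their aim was the oracle property of Fan and Li (2001): the estimator should find the true pattern and then perform as well as if that pattern had been given. Their theorems keep the number of items fixed. Their global result also requires the model to be identified with all explored parameters set free, which fails as soon as all cross loadings are explored. In that case they show that some local maximizer is an oracle estimator, and they note that it is hard to choose. They list the case $P>N$ among the problems for future work.

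The present study constructs a computable oracle estimator for such unidentified specifications, with far more items and factors than observations. The true model is assumed to be sparse (of bounded degree), well conditioned, and identified by a margin, with its explored nonzero parameters bounded away from zero. The data are sub-Gaussian. Section 5 gives the exact conditions, under which three results are proved.

1. The number of factors and the patterns of the loadings and error covariances are recovered from $C\log P$ observations. No pure indicator is needed, and the factor covariance matrix need not be sparse.
2. If the factors are named and placed in known tiers, a sparse structural model is recovered too. The effect of a small error in a covariance on a parameter estimate decays geometrically with their distance in the diagram.
3. For normal data, each parameter is then estimated at its oracle Cramér–Rao bound whenever $N\to\infty$ and $N\ge C\log P$. The order $\log P$ is necessary for recovering the pattern.

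Without pure indicators, a measurement model may impose no tetrad or rank constraint on any small set of items (see Sect. 6). With $N$ of order $\log P$, however, only small sets of items have an accurately estimated covariance matrix. The way out is that a sparse, well-conditioned loading matrix always has *approximate* constraints of bounded size, and these generate all of its exact constraints. This follows from the decay of inverses of band matrices (Demko, Moss, & Smith, 1984). For a sparse structural model, the error caused by the approximation is a small multiple of the current parameter error, so iteration removes it.

Several earlier works learn measurement models. Silva, Scheines, Glymour, and Spirtes (2006) use tetrad constraints among pure indicators. Bing, Bunea, Ning, and Wegkamp (2020) obtain high-dimensional rates with a growing number of correlated factors, assuming two pure indicators per factor and uncorrelated errors. Kim and Zhou (2023, 2026) obtain high-dimensional consistency with one pure indicator per factor, provided that a threshold separates the item pairs that share a factor from all others. Poignard and Terada (2023) study penalized estimation of sparse loadings with diverging $P$. Zhang, Chen, and Moustaki (2026) learn the latent paths, including their directions up to equivalence, when the measurement pattern is known.

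The closest work is that of Anandkumar, Hsu, Javanmard, and Kakade (2013). They identify loadings without pure indicators as the sparsest vectors in the factor space, and they remove uncorrelated errors through a three-way split of the items. Both ideas are used here. Their analysis is for population moments and starts from the column space of the common covariance matrix, whose dimension in the present setting can far exceed the rank of the sample covariance matrix. I know of no earlier guarantee of exact recovery, or of efficiency, with correlated factors, no pure indicators, and more factors than observations.

Section 2 presents the model and Sect. 3 the algorithm. Section 4 discusses implementation. Section 5 states the theorems, Sect. 6 gives two illustrations, and Sect. 7 discusses limitations. The appendices contain the proofs.

## 2. A Semi-Confirmatory Model

Let $Y$ contain $P\ge2$ items and $\eta$ contain $M$ factors, with

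$$Y=\nu+\Lambda\eta+\epsilon,\qquad \eta=B\eta+\zeta .$$

The vectors $\epsilon$ and $\zeta$ are centered and mutually uncorrelated, with covariance matrices $\Psi$ and $\Phi$. The mean $\nu$ is unrestricted. The covariance matrix of $Y$ is

$$\Sigma=L+\Psi,\qquad L=\Lambda\Xi\Lambda^{\mathrm T},\qquad \Xi=(I-B)^{-1}\Phi(I-B)^{-\mathrm T}. \tag{1}$$

Write $\lambda_m$ for column $m$ of $\Lambda$ and $T_m$ for its support. Let $\Lambda^+=(\Lambda^{\mathrm T}\Lambda)^{-1}\Lambda^{\mathrm T}$, $\Pi=\Lambda\Lambda^+$, and $Q=I-\Pi$. The number $\Pi_{pp}$ is the *leverage* of item $p$.

The *confirmatory part* is needed only for the structural model. It has three components.

- **Names.** For each factor $m$, the researcher lists a subset of $T_m$ that is contained in no other $T_k$. One listed item is a marker, with loading fixed at 1. Listed items may also load on other factors.
- **Tiers.** The factors are divided into ordered tiers. Paths run only from earlier to later tiers, and disturbances correlate only within tiers. A single tier gives oblique factor analysis, and singleton tiers give a recursive path model.
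- **Free parameters.** Any admissible entries of $B$ and $\Phi$ may be declared free. They are always estimated, and they may be small or zero.

All other loadings, admissible paths, and admissible covariances form the *exploratory part*. The *pattern* consists of the nonzero entries and the entries declared free. The vector $\theta$ lists its distinct entries other than the markers. The true value is $\theta^*$, and $\mathcal J(\theta)$ is the derivative of $\Sigma(\theta)$.

The *diagram* is the undirected graph on items and factors with an edge for each off-diagonal covariance, loading, or path in the pattern. Each parameter $q$ is placed at one of the vertices that it involves, and $\operatorname{dist}$ denotes graph distance.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. For both vectors and matrices, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_1$ is the sum of absolute entries. The adjoint $\mathcal J^*$ refers to $\langle A,X\rangle=\operatorname{tr}(A^{\mathrm T}X)$.

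## 3. An Algorithm for Computing the Estimator

The input is the sample covariance matrix $S$. The algorithm uses a degree bound $s$, a conditioning bound $\kappa$, and a bound $d\le s$ on the number of nonzero entries in a row of $\Psi$. Its tuning constants are $t_1,r_1,r_2,r_3,\gamma_1,\gamma_2$.

**Step 1 (measurement errors).** The common part of each item is represented by a weighted sum of items. Given a matrix $D$ and convex sets $\mathcal P,\mathcal P'$, put $X=S-D$ and

$$\hat\pi_p\in\arg\min_{\pi\in\mathcal P}\max_{\pi'\in\mathcal P'}|(e_p-\pi)^{\mathrm T}X\pi'|,\qquad \tilde\psi_{pp'}=S_{pp'}-\hat\pi_p^{\mathrm T}Xe_{p'}. \tag{2}$$

There are two versions.

(i) If no split of the items is supplied, take
$$\mathcal P=\mathcal P'=\{\pi:\ \|\pi\|_1\le r_1,\ \|\pi\|^2\le 1/(12d),\ \|\pi\|_\infty\le1/(12d)\}.$$
Put $D_0=0$ and $\delta_t=0.9^t\kappa$. For $t<t_1$, apply (2) with $D=D_t$, and obtain $D_{t+1}$ by setting to zero the entries with $|\tilde\psi_{pp'}|\le0.45\delta_t$. The result is $D_{t_1}$.

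(ii) If a split into three groups is supplied, apply (2) once with $D=0$ to pairs $p,p'$ in the same group. Here $\mathcal P$ and $\mathcal P'$ consist of the vectors with $\|\pi\|_1\le r_1$ and $\|\pi\|\le\kappa^2$ that are supported on the first and on the second of the other two groups, respectively. Entries across groups are set to zero.

Symmetrize the result and delete entries smaller than $1/(2\kappa)$ in absolute value, giving $\hat\Psi$. Let $\hat L$ minimize $\|\hat L-S+\hat\Psi\|_\infty$ subject to $0\preceq\hat L\preceq\kappa^3I$.

**Step 2 (approximate constraints).** For each item, compute

$$\hat w_p=\arg\min_{\|w\|_1\le r_2}\ \|w-e_p\|^2+\gamma_1w^{\mathrm T}\hat Lw. \tag{3}$$

Let $\hat Q$ be the symmetric part of $(\hat w_1,\dots,\hat w_P)$.

**Step 3 (rotation).** Join $p$ and $p'$ when $|\hat Q_{pp'}|>\tau=1/(16s\kappa^8)$. For $j=1,\dots,s$ in turn, let $\hat Q_j$ project onto the orthogonal complement of the columns accepted at smaller sizes. Accept every connected set $T$ of size $j$ for which the largest eigenvalue of $(\hat Q_j-\gamma_2\hat Q)_{TT}$ exceeds $2\kappa^{-4}/3$. Its column is a unit eigenvector of $\hat Q_{TT}$ for the smallest eigenvalue, padded with zeros. The accepted columns form $\hat\Lambda$, and $\hat\Xi=\hat\Lambda^+\hat L\hat\Lambda^{+\mathrm T}$.

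**Step 4 (structural model).** Name and rescale the factors according to the confirmatory part. For each $m$, let $V$ be the set of factors in earlier tiers. Estimate row $m$ of $B$ by minimizing $\|\hat\Xi_{Vm}-\hat\Xi_{VV}b\|_\infty$ over $\|b\|_1\le s\kappa$. Delete undeclared entries smaller than $1/(2\kappa)$ in absolute value, giving $\hat B$. Apply the same deletion to $(I-\hat B)\hat\Xi(I-\hat B)^{\mathrm T}$, giving $\hat\Phi$. This determines a pattern and a starting value $\theta^0$.

**Step 5 (refinement).** For each parameter $q$, find a symmetric matrix $A_q$ such that

$$A_q\text{ is supported on items within distance }r_3\text{ of }q,\qquad \|A_q\|_1\le r_3,\qquad \|\mathcal J(\theta^0)^*A_q-e_q\|_1\le\tfrac14. \tag{4}$$

Starting from $\theta^0$, iterate $\theta_q\leftarrow\theta_q+\langle A_q,S-\Sigma(\theta)\rangle$ simultaneously for all $q$. Call the limit $\bar\theta$.

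**Step 6 (efficient correction).** Take $N$ even and split the sample in half. Compute $\bar\theta$ and $\bar\Sigma=\Sigma(\bar\theta)$ from one half, and the sample covariance matrix $S'$ from the other. For a parameter $q$, put $\omega_i=1+\operatorname{dist}(q,i)$. Let the symmetric matrix $\hat A$ minimize

$$2\operatorname{tr}(A\bar\Sigma A\bar\Sigma)\quad\text{subject to}\quad \mathcal J(\bar\theta)^*A=e_q,\qquad \sum_{p,p'}\omega_p\omega_{p'}|A_{pp'}|\le N^{1/4}. \tag{5}$$

Entries with infinite weight are held at zero. Compute $\bar\theta_q+\langle\hat A,S'-\bar\Sigma\rangle$, exchange the two halves, and average the two results to obtain $\hat\theta_q$. If any step fails, or the halves give different patterns, the output is arbitrary.

*Remark 1.* Several devices are borrowed. Decreasing thresholds are used for robust principal components by Netrapalli, Niranjan, Sanghavi, Anandkumar, and Jain (2014). The greedy construction of a sparsest basis appears in Coleman and Pothen (1986). Step 4 is a version of the Dantzig selector (Candès & Tao, 2007). Step 6 combines variance-minimizing debiasing (Javanmard & Montanari, 2014) with sample splitting (Schick, 1986).

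## 4. Practical Considerations

The first consideration is that the estimator is not a global PL maximizer. No such maximizer exists when $N\le P$ and all error covariances are explored. To see this, fix $\Lambda$, take $B=0$, $\Phi=tI$, and $\Psi=S+tI$, and let $t\downarrow0$. The likelihood diverges while the usual penalties stay bounded.

The second is computation. The algorithm solves $O(P)$ linear, quadratic, or semidefinite programs of polynomial size. Step 3 examines only $O(P)$ sets, as Appendix B shows. The proofs leave fixed slack in Steps 1–4, so approximate solutions suffice there. The iteration in Step 5 halves its error in each round and may be stopped after $N$ rounds. For fixed $s$ and $\kappa$ the running time is therefore polynomial in $P$ and $N$, with an exponent that does not depend on $s$ or $\kappa$.

The third is tuning. The tuning constants depend on $s$ and $\kappa$, which are treated as known, but not on $P$, $M$, or $N$. The values that the proofs produce are large and have not been optimized.

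## 5. Properties of the Estimator

Fix $s\ge1$ and $\kappa\ge1$. Conditions A–C concern the measurement model only.

**Condition A.** Every row and column of $\Lambda$ has at most $s$ nonzero entries. Every row of $\Psi$ has at most $d\le s$ nonzero entries, each at least $1/\kappa$ in absolute value. The matrix $\Lambda$ has full column rank, and the singular values of $\Lambda$, $\Xi$, and $\Psi$ lie in $[1/\kappa,\kappa]$.

**Condition B.** One of the following holds, and the matching version of Step 1 is used.

(i) Every leverage is at most $1/(12d)$.

(ii) The items are split into three known groups. Errors in different groups are uncorrelated, and the rows $\Lambda_i$ of each group satisfy $\Lambda_i^{\mathrm T}\Lambda_i\succeq\kappa^{-2}I$.

**Condition C.** For every factor $m$ and every item set $T\ne T_m$ with $|T|\le|T_m|$,
$$|t_m|\le\kappa\,\|(\Lambda t)_{T^c}\|\quad\text{for all }t\in\mathbb R^M .$$

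**Condition D.** The confirmatory part is correct. The patterns of $B$ and $\Phi$ have at most $s$ entries in each row and column. Their undeclared nonzero entries are at least $1/\kappa$ in absolute value. The singular values of $I-B$ and $\Phi$ lie in $[1/\kappa,\kappa]$.

**Condition E.** The observations are independent copies of $Y$, and $\mathbb E\exp\{(Y_p-\nu_p)^2/\kappa\}\le2$ for all $p$.

**Condition F.** For every symmetric $A$, $\operatorname{Var}\{(Y-\nu)^{\mathrm T}A(Y-\nu)\}\le\kappa\|A\|_F^2$.

Condition B separates errors from factors. Version (i) is a rank-sparsity incoherence condition of the kind introduced by Chandrasekaran, Sanghavi, Parrilo, and Willsky (2011). Its order in $d$ cannot be improved: an uncorrelated factor with $d$ equal pure indicators gives leverage $1/d$ and can be absorbed into $\Psi$. Version (ii) is related to the row-deletion condition of Anderson and Rubin (1956), and it allows $P=3M$. For normal data, Conditions E and F follow from Condition A after enlarging $\kappa$.

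Condition C says that a factor is still measured after deleting as many items as it has indicators, unless exactly its indicators are deleted. It is a quantitative form of the uniqueness of simple structure (cf. Reiersøl, 1950; Anandkumar et al., 2013).

*Remark 2.* For a given $\Lambda$ of full column rank, Condition C holds for some $\kappa$ if and only if $\Lambda$ is the unique sparsest basis of its column space, up to order and scale. If the condition fails for every $\kappa$, some $\Lambda t$ with $t_m\ne0$ is supported on a set $T$ as above. It can replace $\lambda_m$ with no loss of sparsity. Conversely, the columns of any other basis $\Lambda R$ can be ordered so that $R$ has a nonzero diagonal. Under Condition C, column $m$ then has more than $|T_m|$ nonzero entries or has support $T_m$. In the latter case it is a multiple of $\lambda_m$, by (10) below.

In the theorems, $C$, $c$, $\varepsilon$, $\rho$, and the tuning constants depend only on $s$ and $\kappa$, and in Theorem 1 also on $\delta$.

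**Theorem 1.** (Recovery of the measurement model) *Assume Conditions A–C and let $\delta>0$. There are tuning constants and $\varepsilon>0$ such that, for every symmetric $S$ with $\|S-\Sigma\|_\infty\le\varepsilon$:*

(a) *Steps 1–3 return $M$, the sets $T_m$, and the support of $\Psi$ exactly;*

(b) *$\hat\Lambda$, $\hat\Psi$, and $\hat\Xi$ have entrywise error at most $\delta$, up to the order and signs of the factors, when the columns of $\Lambda$ are scaled to unit length.*

*Under Condition E, this happens with probability at least $1-e^{-cN}$ whenever $N\ge C\log P$.*

Theorem 1 restricts only the eigenvalues of $\Xi$. All $M(M-1)/2$ factor correlations may be nonzero and unknown.

**Theorem 2.** (Local stability) *Assume Conditions A–D. There are tuning constants, $\varepsilon>0$, and $\rho<1$ such that, for every symmetric $S$ with $\|S-\Sigma\|_\infty\le\varepsilon$, Steps 1–5 return the exact pattern of $\Lambda,\Psi,B,\Phi$, and*

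$$|\bar\theta_q-\theta_q^*|\le C\max_{p,p'}\rho^{\operatorname{dist}(q,p)+\operatorname{dist}(q,p')}\,|S_{pp'}-\Sigma_{pp'}|\quad\text{for every }q. \tag{6}$$

Under Condition E with $N\ge C\log P$, this gives $\|\bar\theta-\theta^*\|_\infty=O_{\mathbb P}(\sqrt{\log P/N})$. The theorem is deterministic, so $S-\Sigma$ may also include model error. A misspecification of entrywise size at most $\varepsilon$ leaves the selected pattern unchanged, and its effect on the estimates dies out geometrically along the diagram.

To state the oracle property, write $\mathcal J=\mathcal J(\theta^*)$. Let $\mathcal F$ be the normal-theory information matrix of the model with the true pattern, and define

$$\mathcal Fh=\tfrac12\mathcal J^*\{\Sigma^{-1}(\mathcal Jh)\Sigma^{-1}\},\qquad A_q^\circ=\tfrac12\Sigma^{-1}(\mathcal J\mathcal F^{-1}e_q)\Sigma^{-1}.$$

**Theorem 3.** (Oracle property) *Consider any sequence of models satisfying Conditions A–F, with $N\to\infty$ and $N\ge C\log P$, and any sequence of parameters $q$. The eigenvalues of $\mathcal F$ lie in $[c,C]$, and:*

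(a) *the pattern is recovered exactly with probability at least $1-e^{-cN}$;*

(b) $\displaystyle\sqrt N(\hat\theta_q-\theta_q^*)=\frac1{\sqrt N}\sum_{n=1}^N\big\langle A_q^\circ,(Y_n-\nu)(Y_n-\nu)^{\mathrm T}-\Sigma\big\rangle+o_{\mathbb P}(1);$

(c) *if $Y$ is normal, then $\sqrt N(\hat\theta_q-\theta^*_q)/\sqrt{(\mathcal F^{-1})_{qq}}\longrightarrow_{\mathcal D}\mathcal N(0,1)$.*

The sum in (b) is the usual first-order expansion of maximum likelihood with the pattern known, and the variance in (c) is the oracle Cramér–Rao bound. Both statements cover declared paths whose true values are zero or of order $N^{-1/2}$.

## 6. Illustrations

### 6.1. A Model With No Pure Indicator and No Tetrad Constraint

For every $g\ge3$ there are simple 6-regular graphs with no cycle of length at most $g$ (Erdős & Sachs, 1963). Orient such a graph along Euler tours, so that each vertex has three incoming and three outgoing arcs. Let the vertices be factors, and let each arc $u\to v$ be an item
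$$Y_{uv}=\eta_u+\tfrac12\eta_v+\epsilon_{uv}.$$
Each factor has three main indicators, and every item has a cross loading.

**Proposition 1.** *This model satisfies Conditions A, B(ii), and C with $s=\kappa=6$, for every $\Xi$ and every diagonal $\Psi$ with eigenvalues in $[1/6,6]$. As $\Xi$ varies, the covariance matrix of any $g$ items ranges over a set with nonempty interior. Hence the measurement model imposes no polynomial equation on it.*

*Proof.* By König's theorem the arcs split into three permutations of the vertices. Up to row order, each group has loading matrix $I$ plus half a permutation matrix, with singular values in $[1/2,3/2]$. This gives Conditions A and B(ii).

For Condition C, let $|T|\le6$, $T\ne T_m$, and $z=\|(\Lambda t)_{T^c}\|$. Call a vertex *good* if some infinite directed walk from it avoids $T$, and *bad* otherwise. Summing along such a walk gives $|t_u|\le2z$ for good $u$.

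The arcs outside $T$ that leave bad vertices end at bad vertices and form no directed cycle. Suppose that there are at least three bad vertices, and take the last three in a topological order. At most two arcs join these three, so at least seven of their nine outgoing arcs lie in $T$. This is impossible, so at most two vertices are bad.

If $m$ is the only bad vertex, its outgoing arcs lie in $T$, and some incoming arc does not, because $T\ne T_m$. If $m$ is one of two bad vertices, at least five of their outgoing arcs lie in $T$, while at least two arcs enter $m$ from good vertices. In both cases an arc outside $T$ enters $m$ from a good vertex, so $|t_m|\le2(z+2z)=6z$.

Finally, any $g$ arcs form a forest. Removing leaves one at a time shows that their rows of $\Lambda$ are linearly independent. The linear map from $\Xi$ to their common covariance matrix is therefore onto. ∎

Theorem 1 recovers these models with constants that do not depend on $g$.

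### 6.2. The Order of the Sample Size

**Proposition 2.** *For all large $P=3M$ there is a family of normal models that satisfy Conditions A–F with absolute constants and share the same confirmatory part and split, with the following property. If $N\le\log P$, every procedure misses the pattern with probability at least $1/2$ under some member of the family.*

*Proof.* Give each factor one pure indicator with loading 1 in each group, and put $B=0$ and $\Phi=I$. Choose one of $\lfloor M/2\rfloor$ disjoint item pairs in the first group. Let $\Psi$ equal $I$ except for covariance $1/2$ on that pair. By data processing, each model has Kullback–Leibler divergence at most $\frac12\log\frac43<0.15$ per observation from the model with $\Psi=I$. Fano's inequality bounds the average probability of success by $(0.15N+\log2)/\log\lfloor M/2\rfloor$, which is below $1/2$ for large $P$. ∎

## 7. Conclusion and Future Direction

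Under Conditions A–F, loadings, error covariances, paths, and disturbance covariances can be explored together in polynomial time from logarithmically many observations. For normal data the exploration costs nothing to first order. Pure indicators are not needed, and neither is identification of the fully freed model.

The results have limitations. First, the constants are large and no numerical evaluation was made, so the theorems do not show that the algorithm is useful at customary sample sizes. Second, the explored nonzero parameters are bounded away from zero, and the best dependence on their size is open. Third, the degree and eigenvalue bounds exclude a general factor that affects a growing number of items. Fourth, the directions of paths are supplied by the tiers and are not learned. Finally, it is not known whether a local maximizer of the penalized likelihood has the same properties in this regime.

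## Appendix A: Local Matrices

Constants depend only on $s$ and $\kappa$ unless a subscript shows further dependence. Matrices are indexed by vertices of the diagram or by parameters. In Appendix B the diagram contains only the edges of $\Lambda$ and $\Psi$. In either case its degree is at most $4s$.

A matrix has *bandwidth* $r$ if its entries vanish at distances above $r$. A matrix attached to each model is *local* if its norm is at most $C$ and, for every $\xi>0$, it is within $\xi$ in spectral norm of a matrix of bandwidth $C_\xi$.

**Lemma 1.** *Sums, products, and transposes of local matrices are local. If $X$ is local and $\|X^{-1}\|\le C$, then $X^{-1}$ is local. If in addition $X$ has bandwidth $C$, then for every $r$ its inverse is within $C\rho^r$ of a matrix of bandwidth $r$, with $\rho<1$. Each column of a local matrix can be truncated to $C_\xi$ entries with Euclidean error at most $\xi$.*

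*Proof.* The first claim is immediate. The next two follow by truncating
$$X^{-1}=b\sum_{j\ge0}(I-bX^{\mathrm T}X)^jX^{\mathrm T},\qquad b=\|X\|^{-2},$$
which converges at a uniform geometric rate. This is the polynomial approximation argument of Demko et al. (1984). The last claim holds because balls of bounded radius have bounded size. ∎

Hence $\Lambda^+$, $\Pi$, and $Q$ are local. Under Condition B(ii), pad $\Lambda_i$ with zero rows and put $R_i=\Lambda_i(\Lambda_i^{\mathrm T}\Lambda_i)^{-1}\Lambda^{\mathrm T}$. Then $R_i$ is local, its columns are supported on group $i$, $\|R_i\|\le\kappa^2$, and $\Lambda^{\mathrm T}(I-R_i)=0$.

## Appendix B: Proof of Theorem 1

Write $E=S-\Sigma$. Each step is shown to reach any prescribed accuracy if its own tuning constants are chosen first and its input is then accurate enough. The constants are therefore chosen from the last step to the first, and $\varepsilon$ is chosen at the end.

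**Step 1.** In (2), $X=L+Z$ with $Z=\Psi-D+E$. Suppose that
$$|\pi^{\mathrm T}Z\pi'|,\ |e_p^{\mathrm T}Z\pi'|,\ |\pi^{\mathrm T}Ze_{p'}|\ \le u\qquad\text{for all }\pi\in\mathcal P,\ \pi'\in\mathcal P'.$$
Given $\xi>0$ and a large enough $r_1\ge1$, there are $\pi_0\in\mathcal P$ and $\pi_0'\in\mathcal P'$ with $\|L(e_p-\pi_0)\|\le\xi$ and $\|L(e_{p'}-\pi_0')\|\le\xi$. In version (ii), truncate columns of the matrices $R_i$. In version (i), truncate columns of $\Pi$, using $\|\Pi e_p\|^2=\Pi_{pp}$ and $|\Pi_{pp'}|\le(\Pi_{pp}\Pi_{p'p'})^{1/2}$.

The objective in (2) is at most $2u+C\xi$ at $\pi_0$, and hence at $\hat\pi_p$. Testing against $\pi_0'$ gives $|(e_p-\hat\pi_p)^{\mathrm T}L\pi'_0|\le4u+C\xi$. Replacing $\pi'_0$ by $e_{p'}$ costs a further $C\xi$. It follows that

$$|\tilde\psi_{pp'}-\psi_{pp'}|\le5u+C\xi+\varepsilon. \tag{7}$$

In version (ii), $\Psi$ contributes nothing to the three bilinear forms. Thus $u=r_1^2\varepsilon$ is admissible, and (7) can be made arbitrarily small.

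In version (i), suppose that $D_t$ is supported within the support of $\Psi$ and that $\|\Psi-D_t\|_\infty\le\delta_t$. This holds for $t=0$. The spectral norm of $\Psi-D_t$ and its absolute row and column sums are at most $d\delta_t$. Thus $u=\delta_t/12+r_1^2\varepsilon$ is admissible. Given $t_1$, choose $\xi$ and then $\varepsilon$ so that $C\xi+6r_1^2\varepsilon\le\delta_{t_1}/30$. Then (7) is at most $0.45\delta_t$. Thresholding removes every true zero and leaves an error of at most $0.9\delta_t=\delta_{t+1}$, which completes the induction.

In both versions, therefore, $\hat\Psi$ has the exact support and arbitrarily small error. Since $L$ is feasible in the definition of $\hat L$, we have $\|\hat L-L\|_\infty\le2(\varepsilon+\|\hat\Psi-\Psi\|_\infty)$.

**Step 2.** Let $f$ be the objective in (3) with $L$ in place of $\hat L$. Its unconstrained minimizer is $w_0=(I+\gamma_1L)^{-1}e_p$, and

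$$f(w)-f(w_0)=(w-w_0)^{\mathrm T}(I+\gamma_1L)(w-w_0)\ge\|w-w_0\|^2. \tag{8}$$

The nonzero eigenvalues of $L$ are at least $\kappa^{-3}$. Hence
$$f(Qe_p)-f(w_0)=e_p^{\mathrm T}\Pi(I+\gamma_1L)^{-1}\Pi e_p\le\kappa^3/\gamma_1 .$$
For large $r_2$, Lemma 1 gives a feasible truncation of $Qe_p$ that changes $f$ by at most $1/\gamma_1$. On the feasible set the two objectives differ by at most $\gamma_1r_2^2\|\hat L-L\|_\infty$, which can be made smaller than $1/\gamma_1$. Thus $f(\hat w_p)-f(w_0)\le C/\gamma_1$. Applying (8) to $\hat w_p$ and to $Qe_p$ gives $\|\hat Q-Q\|_\infty\le C\gamma_1^{-1/2}$.

**Step 3.** Since $\Lambda\Lambda^+x=x-Qx$, Condition C implies

$$|(\Lambda^+x)_m|\le\kappa\|Qx\|\quad\text{if $x$ is supported on a set }T\ne T_m\text{ with }|T|\le|T_m|. \tag{9}$$

Taking $t=e_m$ and $T=T_m\setminus\{p\}$ in Condition C also gives $|\lambda_{pm}|\ge1/\kappa$ for $p\in T_m$.

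Let $x$ be supported on $T_m$. Applying (9) to $x-(x_p/\lambda_{pm})\lambda_m$ gives $|(\Lambda^+x)_m-x_p/\lambda_{pm}|\le\kappa\|Qx\|$ for every $p\in T_m$. Consequently

$$\|x\|\le2\kappa^2\|Qx\|\quad\text{if $x$ is supported on a proper subset of }T_m. \tag{10}$$

Thus $Q_{T_mT_m}$ has its kernel spanned by $\lambda_m$, and its next eigenvalue is at least $1/(4\kappa^4)$. In particular, different factors have different supports.

*Every $T_m$ is examined.* Suppose that $T_m$ splits into two nonempty parts with $|Q_{pp'}|\le2\tau$ between them. Let $x$ be the restriction of $\lambda_m$ to one part. Then
$$\|Qx\|^2=-x^{\mathrm T}Q(\lambda_m-x)\le2\tau s\kappa^2 .$$
By (10), $\kappa^{-2}\le\|x\|^2\le8\tau s\kappa^6=\kappa^{-2}/2$, a contradiction. So $T_m$ is connected in the graph of Step 3 once $\|\hat Q-Q\|_\infty\le\tau/2$. That graph has degree at most $4/\tau^2$, because the rows of $Q$ have norm at most 1. It therefore has $O(P)$ connected sets of size at most $s$.

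*The test is correct.* Let $Q_j$ project onto the orthogonal complement of $\{\lambda_m:|T_m|<j\}$, and let $|T|=j$. If $T=T_m$, the unit vector $x=\lambda_m/\|\lambda_m\|$ has $Qx=0$ and $\|Q_jx\|^2\ge\kappa^{-4}$. The largest eigenvalue of $(Q_j-\gamma_2Q)_{TT}$ is then at least $\kappa^{-4}$.

Now suppose that $T$ is not the support of any column. Let $x$ be a unit vector supported on $T$, and let $t'$ consist of the coordinates of $\Lambda^+x$ with $|T_m|\ge j$. By (9), $\|t'\|_\infty\le\kappa\|Qx\|$. By Lemma 1, $\Lambda^+x$ has norm at most $\xi$ outside some set of $C_\xi$ coordinates. Hence $\|t'\|\le\xi+C_\xi\|Qx\|$, and
$$\|Q_jx\|^2\le(\kappa\|t'\|+\|Qx\|)^2\le2\kappa^2\xi^2+C'_\xi\|Qx\|^2 .$$
Choose $\xi$ with $2\kappa^2\xi^2=\kappa^{-4}/3$, and put $\gamma_2=C_\xi'$. The largest eigenvalue is then at most $\kappa^{-4}/3$.

It remains to pass to the estimates, by induction on $j$. Suppose that exactly the true supports of size below $j$ have been accepted. By the eigenvalue gap after (10), their estimated columns have error at most $C\|\hat Q-Q\|_\infty$, up to sign. The matrix of these errors has at most $s$ entries in each row and column, so its spectral norm is of the same order. Hence $\|\hat Q_j-Q_j\|\le C\|\hat Q-Q\|_\infty$, and all tests of size $j$ are correct if this error is small. This proves (a) and the claim for $\hat\Lambda$.

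For $\hat\Xi$, scale $\Lambda$ as in the theorem. The matrix $\hat\Lambda^+-\Lambda^+$ is small in spectral norm, and $\|\hat L\|\le\kappa^3$. Truncating the rows of $\Lambda^+$ gives
$$\|\Lambda^+(\hat L-L)\Lambda^{+\mathrm T}\|_\infty\le C\xi+C_\xi\|\hat L-L\|_\infty ,$$
which proves (b).

Finally, Condition E and Bernstein's inequality give

$$\mathbb P(|E_{pp'}|>t)\le C\exp\{-cN\min(t,t^2)\}. \tag{11}$$

A union bound over the $P^2$ entries completes the proof. ∎

## Appendix C: Proof of Theorem 2

Let $\mathcal B$ be a box $\|\theta-\theta^*\|_\infty\le c$, small enough that $\Psi$, $\Phi$, and $I-B$ stay well conditioned on it.

**Lemma 2.** *There is $\rho_0<1$ such that, with $|h|_i=\max_q\rho_0^{\operatorname{dist}(i,q)}|h_q|$, the following hold for $\theta,\theta'\in\mathcal B$.*

(a) *$\|\mathcal J(\theta)h\|\le C\|h\|_\infty$ and $\|\mathcal J(\theta)h\|_F\le C\|h\|$. The same bounds hold for $\mathcal J(\theta)-\mathcal J(\theta')$ with an extra factor $\|\theta-\theta'\|_\infty$.*

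(b) *If $U$ is a product of boundedly many of $\Lambda,\Psi,\Phi,(I-B)^{-1}$ and their transposes, then $\|\{U(\theta)-U(\theta')\}e_i\|\le C|\theta-\theta'|_i$. Also, $|\{\mathcal J(\theta)h\}_{pp'}|\le C|h|_p$.*

(c) *With $h=\theta'-\theta$, $|\{\Sigma(\theta')-\Sigma(\theta)-\mathcal J(\theta)h\}_{pp'}|\le C|h|_p|h|_{p'}$.*

*Proof.* The derivative of such a product in direction $h$ is a sum of terms $U_1HU_2$, and its second derivative is a sum of terms $U_1HU_2H'U_3$. Here the $U_k$ are products of the same kind. Each of $H$ and $H'$ is a pattern matrix, or its transpose, filled with the entries of a direction. Since $\|H\|\le s\|h\|_\infty$ and $\|H\|_F\le2\|h\|$, part (a) follows.

By Lemma 1, the part of $Ue_i$ at distance $n$ from $i$ has norm at most $C\rho^n$. The matrix $H$ acts on that part only through parameters within distance $n+1$ of $i$. With $\rho_0=\sqrt\rho$,
$$\|HUe_i\|\le C\sum_{n\ge0}\rho^n\max_{\operatorname{dist}(i,q)\le n+1}|h_q|\le C|h|_i .$$
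Integrating along the segment from $\theta$ to $\theta'$ gives (b). For (c), apply the same bound at both ends of $e_p^{\mathrm T}U_1HU_2H'U_3e_{p'}$. ∎

Call $\mathcal A:X\mapsto(\langle A_q,X\rangle)_q$ an *$r$-map* if each symmetric matrix $A_q$ is supported on items within distance $r$ of $q$ and has $\|A_q\|_1\le r$. The next lemma is the main step.

**Lemma 3.** *After shrinking $\mathcal B$, there is a $C$-map $\mathcal L$ with $\|\mathcal LX\|\le C\|X\|_F$ such that, for all $\theta\in\mathcal B$, the matrix $I-\mathcal L\mathcal J(\theta)$ has operator norm at most $1/4$ on both $\ell_\infty$ and $\ell_2$.*

*Proof.* Say that a linear map between matrices has *range* $r$ if its output entry $(i,j)$ depends only on input entries with both indices within distance $r$ of $\{i,j\}$. Call a map *tame* if it is bounded by $C$ for both the spectral and the Frobenius norm and, for every $\xi>0$, is within $\xi$ in both induced norms of a map of range $C_\xi$.

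Tame maps are closed under sums, compositions, and geometrically convergent series. Transposition is tame, and so is $X\mapsto UXV$ for local $U$ and $V$. On matrices supported on the pattern, the spectral norm and $\|\cdot\|_\infty$ are equivalent. Hence a Frobenius-bounded map of bounded range with output on the pattern is tame. Under Condition D, $\Xi$ and $\Xi^{-1}$ are local.

We first recover $h$ by tame maps from
$$X=\mathcal Jh=\dot\Lambda\Xi\Lambda^{\mathrm T}+\Lambda\Xi\dot\Lambda^{\mathrm T}+\Lambda\dot\Xi\Lambda^{\mathrm T}+\dot\Psi ,$$
where dots denote derivatives at $\theta^*$ in direction $h$.

*Errors.* Under Condition B(ii), the block of $\dot\Psi$ for group 1 equals the same block of $(I-R_2)^{\mathrm T}X(I-R_3)$, and likewise for the other groups. Under Condition B(i), let $\mathcal S$ denote restriction to the support of $\Psi$. Then
$$\mathcal S(QXQ)=\dot\Psi-\mathcal K\dot\Psi,\qquad \mathcal KD=\mathcal S(\Pi D+D\Pi-\Pi D\Pi).$$
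For $D$ supported there, each of the three terms has entries of size at most $\|D\|_\infty/12$. So $\mathcal K$ has norm at most $1/4$ for $\|\cdot\|_\infty$. It is self-adjoint for the Frobenius inner product, so its norm for $\|\cdot\|_F$ equals its spectral radius and is also at most $1/4$. Thus $\dot\Psi=\sum_{j\ge0}\mathcal K^j\mathcal S(QXQ)$ is a tame function of $X$.

*Loadings.* We have $Q(X-\dot\Psi)\Lambda^{+\mathrm T}\Xi^{-1}=Q\dot\Lambda$. Column $m$ of $\dot\Lambda$ is supported on the set $T$ obtained from $T_m$ by removing the marker. It therefore equals $Q_{TT}^{-1}(Q\dot\Lambda)_{Tm}$, and $\|Q_{TT}^{-1}\|\le4\kappa^4$ by (10).

*Factor covariances.* We have $\dot\Xi=\Lambda^+(X-\dot\Psi-\dot\Lambda\Xi\Lambda^{\mathrm T}-\Lambda\Xi\dot\Lambda^{\mathrm T})\Lambda^{+\mathrm T}$.

*Paths and disturbances.* Let $V$ be the set of positions in row $m$ of the pattern of $B$. The tiers imply $\{(I-B)\Xi\}_{mV}=0$ for every $\theta$. Differentiating gives $\dot B_{mV}=\{(I-B)\dot\Xi\}_{mV}\,\Xi_{VV}^{-1}$. Then $\dot\Phi$ follows by differentiating $\Phi=(I-B)\Xi(I-B)^{\mathrm T}$.

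All these maps are tame. Reading off the pattern entries gives a map $\mathcal L_0$ with $\mathcal L_0\mathcal J=I$. Replacing the tame maps by approximants of bounded range gives a $C_\xi$-map $\mathcal L$ with
$$\|(\mathcal L-\mathcal L_0)X\|_\infty\le\xi\|X\|,\qquad\|(\mathcal L-\mathcal L_0)X\|\le\xi\|X\|_F .$$
By Lemma 2(a), $I-\mathcal L\mathcal J$ has norm at most $C\xi$ on $\ell_\infty$ and on $\ell_2$. Fix $\xi$ so that this is at most $1/8$. Then shrink $\mathcal B$ and use Lemma 2(a) again. ∎

The last lemma uses weighted row sums, a standard device for matrices with off-diagonal decay (cf. Jaffard, 1990).

**Lemma 4.** *Let $\mathcal A$ be an $r$-map, and let $\tilde{\mathcal J}$ be an average of the maps $\mathcal J(\theta)$, $\theta\in\mathcal B$. Suppose that $K=I-\mathcal A\tilde{\mathcal J}$ has absolute row sums at most $1/2$. Then, for some $a>1$ depending only on $r,s,\kappa$, row $q$ of $(\mathcal A\tilde{\mathcal J})^{-1}\mathcal A$ is a matrix $G_q$ with*
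$$\sum_{p,p'}a^{\operatorname{dist}(q,p)+\operatorname{dist}(q,p')}|(G_q)_{pp'}|\le C_r .$$

*Proof.* Let $A$ be supported within distance $r$ of $q$. Applying Lemma 2(b) to sign vectors supported at distance at least $n$ from $q$ gives

$$\sum_{q':\,\operatorname{dist}(q,q')\ge n}|(\tilde{\mathcal J}^*A)_{q'}|\le C_r\|A\|_1\rho_0^n. \tag{12}$$

Therefore
$$\sum_{q'}a^{2\operatorname{dist}(q,q')}|K_{qq'}|\le\tfrac12+C_r\sum_{n\ge1}(a^{2n}-1)\rho_0^n\le\tfrac34$$
for $a$ close enough to 1. This weighted row-sum norm is submultiplicative by the triangle inequality, so it is at most 4 for $(I-K)^{-1}$. Composing with the $r$-map $\mathcal A$ gives the claim. ∎

*Proof of Theorem 2.* By Theorem 1, the names are assigned correctly, and after rescaling $\delta'=\|\hat\Xi-\Xi\|_\infty$ can be made arbitrarily small. In Step 4 the true row $b$ is feasible and satisfies $\Xi_{Vm}=\Xi_{VV}b$. Hence the minimizer satisfies $\|\Xi_{VV}(\hat b-b)\|_\infty\le C\delta'$, and
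$$\kappa^{-1}\|\hat b-b\|^2\le\|\hat b-b\|_1\|\Xi_{VV}(\hat b-b)\|_\infty\le C\delta' .$$
Thresholding recovers the pattern of $B$. The rows of $\hat B$ then have at most $s$ nonzero entries, so $\hat\Phi$ is accurate and has the right pattern. Thus $\|\theta^0-\theta^*\|_\infty\le\delta$ for any prescribed $\delta$.

Choose $r_3$ so that the rows of $\mathcal L$ are feasible in (4), and let $\mathcal A$ be the map that Step 5 selects. By Lemma 2(a), we can choose $\delta$ so that the box $\|\theta-\theta^*\|_\infty\le\delta$ lies in $\mathcal B$ and $I-\mathcal A\mathcal J(\theta)$ has absolute row sums at most $1/2$ on it. If $r_3\varepsilon\le\delta/2$, the iteration maps this box into itself and is a contraction with factor $1/2$.

Its limit satisfies $\mathcal A\{S-\Sigma(\bar\theta)\}=0$. Let $\tilde{\mathcal J}$ be the average of $\mathcal J(\theta)$ over the segment from $\theta^*$ to $\bar\theta$. Then $\bar\theta-\theta^*=(\mathcal A\tilde{\mathcal J})^{-1}\mathcal AE$, and Lemma 4 gives (6) with $\rho=1/a$. ∎

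## Appendix D: Proof of Theorem 3

Lemmas 2(a) and 3 give $c\|h\|\le\|\mathcal Jh\|_F\le C\|h\|$, which bounds the eigenvalues of $\mathcal F$. Part (a) follows from Theorem 2 and (11), applied to each half of the sample.

For (b), take $\nu=0$ and let $E$ be the error of the first half's covariance matrix. Work on the event $\|E\|_\infty\le\varepsilon$. Put $\Delta=\bar\theta-\theta^*$ and $\bar{\mathcal J}=\mathcal J(\bar\theta)$. Only the connected component of $q$ matters below.

**Local accuracy.** Define $z=\max_{p,p'}|E_{pp'}|/(\omega_p+\omega_{p'})$. At most $C^n$ pairs have $\omega_p+\omega_{p'}=n$. By (11), for $t\ge1$,
$$\mathbb P(z>t/\sqrt N)\le\sum_{n\ge2}C^ne^{-ctn}.$$
Thus $z=O_{\mathbb P}(N^{-1/2})$, with no factor $\log P$. Since $\omega_i\le\omega_j\{1+\operatorname{dist}(i,j)\}$, inequality (6) gives

$$|\Delta|_i\le Cz\,\omega_i\quad\text{for every vertex }i. \tag{13}$$

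**A nearly efficient feasible matrix.** The matrix $\Sigma^{-1}$ is local by Lemma 1. Replacing each local matrix in the formula for $\mathcal F$ by a band approximation shows that $\mathcal F$ is local, and therefore so is $\mathcal F^{-1}$. Put $u=\mathcal F^{-1}e_q$ and $A^\circ=A_q^\circ$. Then
$$\mathcal J^*A^\circ=e_q,\qquad 2\Sigma A^\circ\Sigma=\mathcal Ju .$$

Fix $\xi\in(0,1)$. By locality there are a nonrandom vector $u^0$ and a nonrandom symmetric matrix $A^0$, both supported within distance $C_\xi$ of $q$, with $\|u^0-u\|+\|A^0-A^\circ\|_F\le\xi$. They satisfy

$$\|\bar\Sigma A^0\bar\Sigma-\Sigma A^0\Sigma\|_F+\|(\bar{\mathcal J}-\mathcal J)u^0\|_F+\|(\bar{\mathcal J}-\mathcal J)^*A^0\|\le C_\xi z. \tag{14}$$

Indeed, up to restriction to the pattern, each expression is a combination of $C_\xi$ differences of rank-one matrices $(Ue_i)(U'e_j)^{\mathrm T}$ evaluated at $\bar\theta$ and at $\theta^*$. The indices $i,j$ are within distance $C_\xi$ of $q$, so Lemma 2(b) and (13) apply.

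Now put
$$g=e_q-\bar{\mathcal J}^*A^0,\qquad \bar{\mathcal L}=(\mathcal L\bar{\mathcal J})^{-1}\mathcal L,\qquad A^1=A^0+\bar{\mathcal L}^*g .$$
Since $\bar{\mathcal L}\bar{\mathcal J}=I$, we have $\bar{\mathcal J}^*A^1=e_q$. By (14) and the $\ell_2$ bounds of Lemma 3,

$$\|A^1-A^0\|_F\le C\|g\|\le C\xi+C_\xi z. \tag{15}$$

By Lemma 4, row $q'$ of $\bar{\mathcal L}$ has weighted norm at most $C\omega_{q'}^2$, with the weights of (5). By (12), $\sum_{q'}\omega_{q'}^2|g_{q'}|\le C_\xi$. Hence $A^1$ has weighted norm at most $C_\xi$, and it is feasible in (5) for large $N$.

**Convergence of $\hat A$.** Let $D=\hat A-A^1$, so that $\bar{\mathcal J}^*D=0$. Comparing the objective of (5) at $\hat A$ and at $A^1$ gives
$$c\|D\|_F^2\le2\operatorname{tr}(D\bar\Sigma D\bar\Sigma)\le-2\langle D,2\bar\Sigma A^1\bar\Sigma\rangle=-2\langle D,\,2\bar\Sigma A^1\bar\Sigma-\bar{\mathcal J}u^0\rangle .$$
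By (14), (15), and $2\Sigma A^\circ\Sigma=\mathcal Ju$, the last matrix has Frobenius norm at most $C\xi+C_\xi z$. Therefore $\|\hat A-A^\circ\|_F\le C\xi+C_\xi z$. Since $\xi$ is arbitrary, $\|\hat A-A^\circ\|_F=o_{\mathbb P}(1)$.

**The expansion.** Write $\Sigma-\bar\Sigma=-\bar{\mathcal J}\Delta+R$. The equality constraint in (5) gives
$$\bar\theta_q+\langle\hat A,S'-\bar\Sigma\rangle-\theta_q^*=\langle\hat A,S'-\Sigma\rangle+\langle\hat A,R\rangle .$$
By Lemma 2(c) and (13), $|R_{pp'}|\le Cz^2\omega_p\omega_{p'}$. The last term is therefore $O_{\mathbb P}(N^{-3/4})$.

The second half of the sample is independent of $\hat A$. Given the first half, centering at the sample mean changes $\langle\hat A,S'\rangle$ by a term of mean absolute value at most $C\|\hat A\|_1/N$. Once this term is removed, Condition F shows that replacing $\hat A$ by $A^\circ$ causes a centered error with conditional variance at most $C\|\hat A-A^\circ\|_F^2/N$. Both errors are $o_{\mathbb P}(N^{-1/2})$. Averaging over the two assignments of the halves proves (b).

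For normal $Y$, the summands in (b) have variance $2\operatorname{tr}(A^\circ\Sigma A^\circ\Sigma)=u^{\mathrm T}\mathcal Fu=(\mathcal F^{-1})_{qq}$. A centered normal quadratic form has fourth moment at most 15 times its squared variance. Lyapunov's theorem gives (c). ∎

## References

Anandkumar, A., Hsu, D., Javanmard, A., & Kakade, S. M. (2013). Learning topic models and latent Bayesian networks under expansion constraints. arXiv:1209.5350.

Anderson, T. W., & Rubin, H. (1956). Statistical inference in factor analysis. In *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability* (Vol. 5, pp. 111–150).

Bing, X., Bunea, F., Ning, Y., & Wegkamp, M. (2020). Adaptive estimation in structured factor models with applications to overlapping clustering. *The Annals of Statistics*, *48*, 2055–2081.

Candès, E., & Tao, T. (2007). The Dantzig selector: Statistical estimation when p is much larger than n. *The Annals of Statistics*, *35*, 2313–2351.

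Chandrasekaran, V., Sanghavi, S., Parrilo, P. A., & Willsky, A. S. (2011). Rank-sparsity incoherence for matrix decomposition. *SIAM Journal on Optimization*, *21*, 572–596.

Coleman, T. F., & Pothen, A. (1986). The null space problem I. Complexity. *SIAM Journal on Algebraic and Discrete Methods*, *7*, 527–537.

Demko, S., Moss, W. F., & Smith, P. W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation*, *43*, 491–499.

Erdős, P., & Sachs, H. (1963). Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wissenschaftliche Zeitschrift der Martin-Luther-Universität Halle-Wittenberg*, *12*, 251–257.

Fan, J., & Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, *96*, 1348–1360.

Huang, P.-H., Chen, H., & Weng, L.-J. (2017). A penalized likelihood method for structural equation modeling. *Psychometrika*, *82*, 329–354.

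Jaffard, S. (1990). Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Annales de l'Institut Henri Poincaré, Analyse Non Linéaire*, *7*, 461–476.

Javanmard, A., & Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, *15*, 2869–2909.

Kim, D. S., & Zhou, Q. (2023). Structure learning of latent factors via clique search on correlation thresholded graphs. arXiv:2203.01471.

Kim, D. S., & Zhou, Q. (2026). Identification of nonlinear and dependent latent factor structure through clique search. arXiv:2609.32926.

Netrapalli, P., Niranjan, U. N., Sanghavi, S., Anandkumar, A., & Jain, P. (2014). Non-convex robust PCA. In *Advances in Neural Information Processing Systems* (Vol. 27).

Poignard, B., & Terada, Y. (2023). Sparse factor models of high dimension. arXiv:2307.05952.

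Reiersøl, O. (1950). On the identifiability of parameters in Thurstone's multiple factor analysis. *Psychometrika*, *15*, 121–149.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *The Annals of Statistics*, *14*, 1139–1151.

Silva, R., Scheines, R., Glymour, C., & Spirtes, P. (2006). Learning the structure of linear latent variable models. *Journal of Machine Learning Research*, *7*, 191–246.

Zhang, S., Chen, Y., & Moustaki, I. (2026). Data-driven learning of directed acyclic graphs in Gaussian linear structural equation models with latent variables. arXiv:2610.27873.
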